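# The Cyclic Shrinking Projection Algorithm for Three or More Strict Pseudocontractions: A Logarithmic Threshold for One Vanishing Relaxation

Claude

*Autonomous unpublished manuscript*

Let $S_0,\dots,S_{N-1}$ be strict pseudocontractions on a closed convex subset of a real Hilbert space, with a common fixed point that solves a monotone equilibrium problem. The cyclic shrinking projection algorithm finds such a point if its relaxations $1-\alpha_n$ stay away from zero. We ask how weakly one of the mappings may be applied. With the other parameters constant, we prove strong convergence whenever $\sum(1-\alpha_n)/\log(n+2)$ diverges along the steps of each mapping. This condition is also necessary for convergence on all problems, provided that the relaxations of each mapping are nonincreasing and those of at least two mappings stay away from zero. The counterexample uses two metric projections and one affine mapping in $\mathbb R^6$. In particular, divergence of $\sum(1-\alpha_n)$ for every mapping is not enough, even in finite dimensions.

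## 1. Introduction

Let $C$ be a nonempty closed convex set in a real Hilbert space $H$. For $f:C\times C\to\mathbb R$, the solution set of the equilibrium problem is

$$\mathrm{EP}(f)=\{x\in C: f(x,y)\ge0\ \text{for all } y\in C\}. \tag{1.1}$$

Given $\kappa\in[0,1)$, we call $S:C\to C$ a $\kappa$-strict pseudocontraction if

$$\|Sx-Sy\|^2\le\|x-y\|^2+\kappa\|(I-S)x-(I-S)y\|^2,\qquad x,y\in C. \tag{1.2}$$

Its fixed point set is $F(S)$, and we write $S^\lambda=\lambda I+(1-\lambda)S$.

Hybrid projection methods go back to Haugazeau [1] and to Nakajo and Takahashi [2]. Takahashi, Takeuchi, and Kubota [3] gave the shrinking version, and López Acedo and Xu [4] studied cyclic schemes for strict pseudocontractions. Duan and Zhao [5, Theorem 4.2] combined these ideas with the resolvent $T_r$ of $f$. Starting from $x_0\in C=C_0$, their algorithm is

$$
\begin{aligned}
y_n&=\alpha_nx_n+(1-\alpha_n)S_{[n]}^{\lambda_n}T_{r_n}x_n,\\
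C_{n+1}&=\{z\in C_n:\|y_n-z\|\le\|x_n-z\|\},\\
x_{n+1}&=P_{C_{n+1}}x_0,
\end{aligned}\tag{1.3}
$$

where $[n]=n \bmod N$ and $P$ denotes metric projection. They proved strong convergence when $\sup\alpha_n<1$, $\kappa\le\lambda_n\le b<1$, and $\liminf r_n>0$.

Each mapping in (1.3) has its own subsequence of parameters. How fast may $\alpha_n$ tend to $1$ for one mapping while the others are used as before?

The weakest published condition that we know for a shrinking method is $\liminf\alpha_n<1$, due to Kimura and Takahashi [6]. The usual estimate $\sum\|x_{n+1}-x_n\|^2<\infty$ leads to the condition $\sum(1-\alpha_n)^2=\infty$. For projection methods in $\mathbb R^d$ without the hybrid step, Aharoni and Censor [7] only require the weights of each set to have a divergent sum. This suggests the answer $\sum(1-\alpha_n)=\infty$. Later work on hybrid methods has treated rates [8] and random selection of the operators [9].

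In this paper we show that the suggested answer is wrong by a logarithm. For constant $\lambda_n$ and $r_n$, the condition

$$\sum_{[n]=i}\frac{1-\alpha_n}{\log(n+2)}=\infty,\qquad i=0,\dots,N-1, \tag{1.4}$$

implies strong convergence (Theorem 3.1). It is necessary for convergence on all problems when $\alpha_n$ is nondecreasing on each residue class and bounded away from $1$ on at least two classes (Theorem 4.2). Thus, for $N\ge3$, one mapping may have relaxations of order $1/n$, but order $1/(n\log n)$ can produce a wrong limit. This happens on a problem that the plain iteration $x_{n+1}=y_n$ solves.

The logarithm comes from the borderline case of Young's theory of Stieltjes integration [10]. Lemma 2.4 is an endpoint form of his estimate, and the use of lacunary series to show sharpness is also his. Curves like the one in Lemma 2.5 occur in Kozhevnikov's work on the Heisenberg group [11]. Steering an algorithm by prescribing sublevel sets of a convex function is a device used by Bolte and Pauwels [12].

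Throughout, we use the following notation:

(1) $F=\bigcap_{i=0}^{N-1}F(S_i)\cap\mathrm{EP}(f)$;

(2) $t_n=(1-\alpha_n)(1-\lambda_n)$.

## 2. Preliminaries

The bifunction $f$ is subject to the usual conditions:

(A1) $f(x,x)=0$;

(A2) $f(x,y)+f(y,x)\le0$;

(A3) $\limsup_{t\downarrow0}f(tz+(1-t)x,y)\le f(x,y)$;

(A4) $f(x,\cdot)$ is convex and lower semicontinuous.

Here $x,y,z$ range over $C$.

**Lemma 2.1** (see [13]). *If $S$ is a $\kappa$-strict pseudocontraction and $\kappa\le\lambda<1$, then $S^\lambda$ is nonexpansive and $F(S^\lambda)=F(S)$. In particular, $I-S$ is Lipschitz with constant $2/(1-\kappa)$.*

**Lemma 2.2** (see [14, 15]). *Assume (A1)–(A4). For $r>0$ and $x\in H$, exactly one point $T_rx\in C$ satisfies*

$$f(T_rx,y)+\tfrac1r\langle y-T_rx,T_rx-x\rangle\ge0,\qquad y\in C.$$

*The mapping $T_r$ is firmly nonexpansive, and $F(T_r)=\mathrm{EP}(f)$.*

Adding the inequalities for $T_rx$ and $T_sx$ and using (A2) gives

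$$\|T_sx-T_rx\|\le\frac{|s-r|}{r}\|x-T_rx\|. \tag{2.1}$$

**Lemma 2.3.** *Let $D_0\supset D_1\supset\cdots$ be closed convex sets with a common point. Put $x_n=P_{D_n}x$ and $E_n=\|x_n-x\|^2$. For $z\in D_n$,*

$$\langle z-x_n,x_n-x\rangle\ge0,\qquad \|z-x_n\|^2\le\|z-x\|^2-E_n. \tag{2.2}$$

*Consequently, $\|x_l-x_n\|^2\le E_l-E_n$ for $l\ge n$, and $\{x_n\}$ converges strongly.*

*Proof.* The first inequality characterizes the projection, and the second follows by expanding squares. Hence $\{E_n\}$ is nondecreasing and bounded, so $\{x_n\}$ is Cauchy. □

**Lemma 2.4.** *Let $\{z_k\},\{d_k\}\subset H$, and let $\{\omega_k\}$ be bounded and nondecreasing. Suppose that*

$$\max\{\|z_l-z_k\|^2,\|d_l-d_k\|^2\}\le\omega_l-\omega_k,\qquad 1\le k\le l.$$

*If $c_k:=\langle d_k,z_{k+1}-z_k\rangle\ge0$ for all $k$, then $\sum_k c_k/\log(k+1)<\infty$.*

*Proof.* Put $Y(k,l)=\sum_{j=k}^{l-1}c_j-\langle d_k,z_l-z_k\rangle$. Then $Y(k,k+1)=0$, and for $k<m<l$,

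$$Y(k,l)=Y(k,m)+Y(m,l)+\langle d_m-d_k,z_l-z_m\rangle.$$

The last term is at most $(\omega_l-\omega_k)/2$. Bisection and induction on $p$ give $Y(k,l)\le\frac p2(\omega_l-\omega_k)$ whenever $l-k\le2^p$.

Let $k_j=2^{2^j}$. Since both vector sequences are bounded, there is a constant $B$ such that

$$\sum_{k_j\le k<k_{j+1}}c_k\le B+2^j(\omega_{k_{j+1}}-\omega_{k_j}).$$

Divide by $\log k_j=2^j\log2$ and sum over $j$. □

The next two lemmas provide the curve used in the counterexample.

**Lemma 2.5.** *There are $L\ge1$ and functions $W:[0,1]\to\mathbb C$ and $\Psi:[0,1]\to\mathbb R$, vanishing at $0$ and $\frac12$-Hölder with constant $L$, such that for $\sigma=s'-s>0$,*

$$\Psi(s')-\Psi(s)+\operatorname{Im}\big(\overline{W(s)}W(s')\big)\ge\sigma\log_4(1/\sigma)-L\sigma. \tag{2.3}$$

*Proof.* For $k\ge1$, let $\chi_k(s)=2^{-k}e^{\mathrm i4^ks}$, and put

$$\chi=\sum_k\chi_k,\qquad \psi=-\operatorname{Im}\sum_{j\ne k}\frac{4^k}{4^k-4^j}\,\overline{\chi_j}\chi_k.$$

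Both series converge absolutely and uniformly. The $(j,k)$ term of the second series is a primitive of $\overline{\chi_j}\chi_k'$. Therefore

$$\psi(s')-\psi(s)+\operatorname{Im}\big(\overline{\chi(s)}\chi(s')\big)=\sum_k4^{-k}\sin(4^k\sigma)-\operatorname{Im}\sum_{j\ne k}\rho_{jk}, \tag{2.4}$$

where

$$\rho_{jk}=\int_s^{s'}\overline{(\chi_j(u)-\chi_j(s))}\,\chi_k'(u)\,du=\int_s^{s'}\overline{\chi_j'(u)}\,(\chi_k(s')-\chi_k(u))\,du.$$

The oscillation of $\chi_k$ on $[s,s']$ is at most $a_k=\min\{2^k\sigma,2^{1-k}\}$, and $\sum a_k=O(\sqrt\sigma)$. Thus $\chi$ is $\frac12$-Hölder.

If $a_k=2^k\sigma$ or $a_j=2^j\sigma$, one of the two integrals gives $|\rho_{jk}|\le a_ja_k$. Otherwise, the explicit primitive gives $|\rho_{jk}|\le(\frac83+2)2^{-j-k}\le2a_ja_k$. Hence the last sum in (2.4) is $O(\sigma)$.

In the sine series, each term with $4^k\sigma\le1$ equals $\sigma+O(4^{2k}\sigma^3)$, and the remaining terms total $O(\sigma)$. So (2.4) equals $\sigma\log_4(1/\sigma)+O(\sigma)$. This also shows that $\psi$ is $\frac12$-Hölder.

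Finally, take $W=\chi-\chi(0)$ and $\Psi=\psi-\psi(0)+\operatorname{Im}(\overline{\chi(0)}\chi)$. The left sides of (2.3) and (2.4) then coincide. □

Identify $\mathbb R^4$ with $\mathbb R\times\mathbb C\times\mathbb R$. Let $e_4$ be the last unit vector, and define the skew operator $J(a,z,b)=(0,\mathrm iz,0)$.

**Lemma 2.6.** *There is $c_0\in(0,1]$ with the following property. For $M\ge1$, put $A(v)=32Me_4+Jv-v$. Then some curve $p:[0,1]\to\mathbb R^4$ satisfies $\|p(s)\|^2=s$ and, for $\sigma=s'-s>0$,*

$$\langle p(s')-p(s),p(s)\rangle\ge\tfrac14\sqrt s\,\sigma,\qquad \|p(s')-p(s)\|^2\le\sigma, \tag{2.5}$$

$$\langle A(p(s)),p(s')-p(s)\rangle\ge\sigma\big(M+c_0\log(1/\sigma)\big). \tag{2.6}$$

*Proof.* Let $c_1=1/(32L)$, and define

$$g(s)=\Big(c_1W(s),\ \frac s{16}+\frac{c_1^2\Psi(s)}{32M}\Big),\qquad p(s)=\Big(\sqrt{s-\|g(s)\|^2},\ g(s)\Big).$$

Here $g(0)=0$, and $g$ is $\frac12$-Hölder with constant $1/8$. For $s>0$, the vectors $b(s)=g(s)/\sqrt s$ therefore satisfy $\|b(s)\|\le1/8$ and

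$$\|b(s')-b(s)\|\le\tfrac18\sqrt{\sigma/s'}+\tfrac18\big(1-\sqrt{s/s'}\big)\le\tfrac14\sqrt{\sigma/s'}.$$

The mapping $b\mapsto(\sqrt{1-\|b\|^2},b)$ is $2$-Lipschitz on this ball. So the unit vectors $p(s)/\sqrt s$ and $p(s')/\sqrt{s'}$ have inner product at least $1-\sigma/(8s')$. Since $\sqrt{s/s'}\le1-\sigma/(2s')$, we obtain

$$\langle p(s'),p(s)\rangle-s\ge\tfrac38\sigma\sqrt{s/s'}.$$

This proves the first inequality in (2.5), which is trivial for $s=0$. The identity

$$\sigma=2\langle p(s')-p(s),p(s)\rangle+\|p(s')-p(s)\|^2$$

gives the second, and also $\langle p(s')-p(s),p(s)\rangle\le\sigma/2$. By (2.3), the left side of (2.6) is at least

$$2M\sigma+c_1^2\sigma\log_4(1/\sigma)-c_1^2L\sigma-\sigma/2.$$

Thus $c_0=c_1^2/\log4$ works. □

## 3. Cyclic Algorithm

This section gives sufficient conditions for convergence. They require no monotonicity of the parameters.

**Theorem 3.1.** *Let $C$ be a nonempty closed convex subset of $H$, let $f$ satisfy (A1)–(A4), and let $S_0,\dots,S_{N-1}:C\to C$ be $\kappa$-strict pseudocontractions, with $N\ge1$ and $F\ne\emptyset$. Let $\alpha_n\in[0,1)$, $\lambda_n\in[\kappa,1)$, and $r_n>0$. Suppose that for each $i$ there are indices $n_1<n_2<\cdots$ with $[n_k]=i$ such that*

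(i) *$\{\lambda_{n_k}\}$ and $\{r_{n_k}\}$ have bounded variation, with limits $\lambda<1$ and $r>0$;*

(ii) *$\sum_k(1-\alpha_{n_k})/\log(k+1)=\infty$.*

*Then the sequence generated by (1.3) converges strongly to $P_Fx_0$.*

*Proof.* We proceed in three steps.

*Step 1.* The sequence is well defined and has a strong limit.

By Lemmas 2.1 and 2.2, the mapping $S_{[n]}^{\lambda_n}T_{r_n}$ is nonexpansive and fixes $F$. Hence each $C_n$ is a closed convex set containing $F$. Lemma 2.3 gives $x_n\to x^*$, with $\|x^*-x_0\|\le\|P_Fx_0-x_0\|$. It remains to prove that $x^*\in F$.

*Step 2.* For each $i$, we have $S_i^\lambda T_rx^*=x^*$.

Put $z_k=x_{n_k}$ and $d_k=S_i^{\lambda_{n_k}}T_{r_{n_k}}z_k-z_k$. Since $z_{k+1}\in C_{n_k+1}$,

$$\langle d_k,z_{k+1}-z_k\rangle\ge\tfrac12(1-\alpha_{n_k})\|d_k\|^2. \tag{3.1}$$

Let $V_k$ be the sum of the variations of the two sequences in (i) up to index $k$, and let $V=\sup V_k$. By (2.1) and boundedness, there is $B$ such that

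$$\|d_l-d_k\|\le2\|z_l-z_k\|+B(V_l-V_k),\qquad k\le l.$$

Thus Lemma 2.4 applies with $\omega_k=8\|z_k-x_0\|^2+2B^2VV_k$, and gives

$$\sum_k\frac{1-\alpha_{n_k}}{\log(k+1)}\|d_k\|^2<\infty.$$

Since $d_k\to S_i^\lambda T_rx^*-x^*$, condition (ii) forces this limit to be zero.

*Step 3.* The limit belongs to $F$.

For $q\in F$, Step 2 and firm nonexpansiveness give

$$\|x^*-q\|^2\le\|T_rx^*-q\|^2\le\|x^*-q\|^2-\|x^*-T_rx^*\|^2.$$

Hence $T_rx^*=x^*$, and then $S_ix^*=x^*$ for every $i$. □

For constant $\lambda_n$ and $r_n$, the hypotheses follow from (1.4). Passing to subsequences also recovers [5, Theorem 4.2] when $\{r_n\}$ is bounded.

Without the equilibrium problem, condition (i) can be dropped, and for gradient mappings so can the logarithm.

**Theorem 3.2.** *Let $C$, $S_i$, $\alpha_n$, and $\lambda_n$ be as in Theorem 3.1, with $f=0$ and $F\neq\emptyset$. In place of (i) and (ii), suppose that each $i$ satisfies one of the following:*

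(a) *$\sum_{[n]=i}t_n/\log(n+2)=\infty$;*

(b) *$\sum_{[n]=i}t_n=\infty$, and $I-S_i=\nabla\varphi$ on $C$ for some $C^1$ function $\varphi:H\to\mathbb R$.*

*Then $x_n\to P_Fx_0$.*

*Proof.* Now $T_{r_n}x_n=x_n$, and $x_n\to x^*$ as before. Let $\{n_k\}$ enumerate the class $i$, and put $z_k=x_{n_k}$ and $d_k=S_iz_k-z_k$. Then

$$c_k:=\langle d_k,z_{k+1}-z_k\rangle\ge\tfrac12t_{n_k}\|d_k\|^2.$$

In case (a), Lemma 2.4 gives $\sum c_k/\log(k+1)<\infty$. In case (b), the Lipschitz bound of Lemma 2.1 gives

$$c_k\le\varphi(z_k)-\varphi(z_{k+1})+\frac{\|z_{k+1}-z_k\|^2}{1-\kappa},$$

so $\sum c_k<\infty$. In both cases the limit $S_ix^*-x^*$ of $\{d_k\}$ is zero. □

## 4. Counterexample

In the following construction, two projections steer the iterates along the curve of Lemma 2.6. A move that costs $\sigma$ in squared distance creates room of order $\sigma\log(1/\sigma)$ in the constraints made by a third mapping. Those constraints therefore never force the iterates to the solution.

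**Theorem 4.1.** *Let $N\ge3$, $\alpha_n,\lambda_n\in[0,1)$, and $r_n>0$. Suppose that there are distinct residues $i_0,i_1,i_2$ such that*

(i) *$t_n\ge t_*>0$ whenever $[n]\in\{i_1,i_2\}$;*

(ii) *$t_n\le\tau_n$ whenever $[n]=i_0$, where $\{\tau_n\}$ is positive and nonincreasing, and $\sum_{n\ge0}\tau_n/\log(n+2)<\infty$.*

*Take $C=H=\mathbb R^6$ and $f=0$. Then there are $x_0$ and nonexpansive mappings $S_i$ such that $F$ is a singleton and (1.3) converges to a point outside $F$. The mappings $S_{i_1},S_{i_2}$ are metric projections, $S_{i_0}$ is affine, and any others are the identity.*

*Proof.* We may assume $i_1<i_2$. Write points of $\mathbb R^6$ as $x=(w,\xi)$, where $w=(v,\zeta)\in\mathbb R^4\times\mathbb R$.

*Step 1.* Choose the scales.

The sequence $\beta_j=\tau_{\lfloor j/4\rfloor}/\log(j+1)$, $j\ge1$, is nonincreasing and summable. For $\eta=10^{-4}$ and $c>0$, define

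$$\frac1{\gamma_j}=\min_{1\le i\le j}\big\{(c\beta_i)^{-1/2}+\eta(j-i)\big\}.$$

Then $\gamma_j^2\ge c\beta_j$ and $0\le\gamma_{j+1}^{-1}-\gamma_j^{-1}\le\eta$. Separating $i\ge j/2$ from $i<j/2$ gives

$$\gamma_j^2\le c\beta_{\lceil j/2\rceil}+\big((c\beta_1)^{-1/2}+\eta j/2\big)^{-2}.$$

We can therefore fix $c$ so small that $s_\infty:=\sum\gamma_j^2\le1/2$. Then $\gamma_j^2\le1/(j+1)$, and

$$\gamma_{j+1}\le\gamma_j\le(1+\eta)\gamma_{j+1},\qquad \gamma_j-\gamma_{j+1}\le2\eta\gamma_{j+1}^2,\qquad c\,\tau_{\lfloor j/4\rfloor}\le\gamma_j^2\log\gamma_j^{-2}. \tag{4.1}$$

Put $s_j=\gamma_1^2+\dots+\gamma_j^2$ and $s_0=0$. Fix a positive integer $K$ such that

$$-\gamma_1\rho/4+5\sqrt\rho+9<0\qquad\text{for all }\rho\ge K, \tag{4.2}$$

and let $\theta_j=6^{-j-K-1}\gamma_1^2$.

Below, $B$ denotes positive constants depending only on $N,t_*,\gamma_1$. Step 7 produces an integer $R$ depending only on these three numbers. In terms of that integer, set

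$$M=\max\{250,20R\},\qquad Z=200M,\qquad \varepsilon=\min\Big\{\frac1{10},\frac{cc_0}{2RZ^2}\Big\}.$$

*Step 2.* Define the mappings.

Take $A$ and $p$ from Lemma 2.6, and write $p_j=p(s_j)$. Define

$$\ell_j(v)=\langle p_j-v,p_j\rangle,\qquad \phi=\sup_{j\ge1}\theta_j\ell_j,\qquad \Omega=\{(v,\zeta,\xi):\xi\ge\phi(v)\},$$

$$G(v,\zeta)=\Big(A(v)-\frac\zeta ZA(p(1)),\ Z-\zeta\Big).$$

The function $\phi$ is finite and convex. Our data are

$$S_{i_0}(w,\xi)=(w+\varepsilon G(w),\xi),\qquad S_{i_1}(w,\xi)=(w,0),\qquad S_{i_2}=P_\Omega,\qquad x_0=(0,1).$$

For $\|v\|\le1$, we have $\|A(v)\|\le34M$. Hence the linear part $G_0$ of $G$ satisfies $\|G_0\|\le3$ and $\langle G_0w,w\rangle\le-\|w\|^2/2$. It follows that $\|I+\varepsilon G_0\|^2\le1-\varepsilon+9\varepsilon^2<1$, so $S_{i_0}$ is nonexpansive.

The only zero of $G$ is $(p(1),Z)$, and $\phi(p(1))\le0$ by (2.5). Therefore

$$F=\{q\},\qquad q=(p(1),Z,0).$$

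We will prove that the iterates $x_n=(w_n,\xi_n)=(v_n,\zeta_n,\xi_n)$ satisfy $\|w_n\|<1$ for all $n$.

*Step 3.* Reduce the iteration to $\mathbb R^5$.

With $d_n=S_{[n]}x_n-x_n$, we have $C_{n+1}=C_n\cap H_n$, where

$$H_n=\{z:\langle z-x_n,d_n\rangle\ge t_n\|d_n\|^2/2\}.$$

We call $H_n$ a cut of class $[n]$. There are three kinds of nontrivial cut.

A cut of class $i_0$ does not involve $\xi$. It reads

$$\langle G(w_n),w-w_n\rangle\ge\delta_n:=\tfrac12\varepsilon t_n\|G(w_n)\|^2. \tag{4.3}$$

A cut of class $i_1$ is $\xi\le(1-t_n/2)\xi_n$, provided that $\xi_n>0$.

A cut of class $i_2$ contains $\Omega$. If $x_n\notin\Omega$, then $P_\Omega x_n=(v_n',\zeta_n,\phi(v_n'))$ for some $v_n'$, and

$$d_n=\mu_n(-g_n,0,1),\qquad \mu_n=\phi(v_n')-\xi_n>0,\qquad g_n\in\partial\phi(v_n'). \tag{4.4}$$

Such a cut does not involve $\zeta$, and it remains satisfied when $\xi$ increases.

Since $\xi_0=1$ and $i_1<i_2$, induction now gives

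$$\xi_n=\prod_{k<n,\ [k]=i_1}(1-t_k/2). \tag{4.5}$$

The polyhedra $D_n=\{w:(w,\xi_n)\in C_n\}$ decrease and contain $(p(1),Z)$, and $w_n=P_{D_n}0$. Thus Lemma 2.3 applies with $E_n=\|w_n\|^2$.

*Step 4.* Estimate $\phi$ and $G$ near the curve.

For $m\ge3$, let

$$U_m=\{v:\|v\|^2\le s_{m-1},\ \ell_m(v)\le9\gamma_m^2\},$$

and take $v\in U_m$. The identity $2\ell_i(v)=s_i-\|v\|^2+\|v-p_i\|^2$ gives $\ell_m(v)\ge\gamma_m^2/2$ and $\|v-p_m\|\le5\gamma_m$. For $i>m$, the same identity and (2.5) give

$$\ell_i(v)\le2\ell_m(v)+\tfrac32(s_i-s_m)\le(2+3(i-m))\ell_m(v)<6^{i-m}\ell_m(v).$$

For $i<m$, put $\rho=(s_m-s_i)/\gamma_m^2\ge m-i$. By (2.5),

$$\ell_i(v)=\langle p_i-p_m,p_i\rangle+\langle p_m-v,p_i-p_m\rangle+\ell_m(v)\le\gamma_m^2\big(-\gamma_1\rho/4+5\sqrt\rho+9\big).$$

By (4.2), only indices with $m-K<i\le m$ can attain $\phi(v)$. For these indices, $s_m-s_i\le B\gamma_m^2$, $\theta_i\le6^K\theta_m\le\gamma_m^2/6$, and $\ell_i(v)\le2$. Hence

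$$\tfrac12\theta_m\gamma_m^2\le\phi(v)\le\min\{B\theta_m\gamma_m^2,\ \gamma_m^2/3\}. \tag{4.6}$$

The functions $\theta_i\ell_i$ tend to zero uniformly on bounded sets. So $\phi$ is a finite maximum near $v$, and

$$\partial\phi(v)=\operatorname{conv}\{-\theta_ip_i:\ m-K<i\le m,\ \theta_i\ell_i(v)=\phi(v)\}. \tag{4.7}$$

Next, put

$$b_j=(p_j,\gamma_j),\qquad h(\sigma)=\sigma\big(M/2+c_0\log(1/\sigma)\big),\qquad h_m=h(\gamma_m^2)/R.$$

The function $h$ increases on $(0,1]$, and $h(\gamma^2)\le M\gamma$ for $0<\gamma\le1$.

Suppose that $j<m$ and $\|w-b_j\|\le3\gamma_j$, and let $\sigma=s_m-s_j$. By (4.1) and (2.5),

$$\gamma_j-\gamma_m\le2\eta\sigma,\qquad \|b_m-b_j\|\le2\sqrt\sigma,\qquad \|w-(p_j,0)\|\le5\sqrt\sigma.$$

Since $G$ is $3$-Lipschitz and $G(p_j,0)=(A(p_j),Z)$, inequality (2.6) yields

$$\langle G(w),b_m-b_j\rangle\ge\sigma\big(M+c_0\log(1/\sigma)-2\eta Z-30\big)\ge h(\sigma)+81\sigma. \tag{4.8}$$

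*Step 5.* Set up the induction.

If $E_n<s_\infty$, define the *stage* $m=m(n)\ge3$ by $s_{m-3}\le E_n<s_{m-2}$. It is nondecreasing in $n$. Let $\nu(n)$ count the earlier indices with the same stage, and put

$$\Lambda_n=\langle G(w_n),b_m-w_n\rangle.$$

We claim the following for all $n$, with $m=m(n)$:

(P1) $E_n<s_\infty$ and $m\le4n+3$;

(P2) $\|w_n-b_m\|\le3\gamma_m$ and $\ell_m(v_n)\le8\gamma_m^2$;

(P3) $\nu(n)<R$;

(P4) $\Lambda_n\ge(R-\nu(n))h_m$;

(P5) if $[n]\ne i_1$, then $(b_j,\xi)\in H_n$ for all $j\ge m$ and $\xi\ge0$.

Assume these statements for all indices below $n$. Statement (P1) is clear for $n=0$. For $n>0$, put $j=m(n-1)$. Then (P5) and (4.5) give $b_j\in D_n$, so

$$E_n\le s_j+\gamma_j^2<s_{j+2}.$$

Thus $m(n)\le j+4$, which proves (P1).

Likewise $b_m\in D_n$, and (2.2) gives

$$\|w_n-b_m\|^2\le s_m+\gamma_m^2-s_{m-3}\le5\gamma_m^2.$$

In particular, $|\zeta_n|\le4\gamma_m$. Since also $\langle b_m,w_n\rangle\ge E_n$, we have

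$$\ell_m(v_n)\le s_m-E_n+\gamma_m\zeta_n\le8\gamma_m^2.$$

This proves (P2).

*Step 6.* Prove (P5) for the class $i_2$.

Let $k\le n$, $[k]=i_2$, and $m=m(k)$. We may suppose that $x_k\notin\Omega$. By (P2), $v_k\in U_m$. Since $\xi_k>0$, (4.6) gives

$$\|v_k'-v_k\|\le\operatorname{dist}(x_k,\Omega)\le\phi(v_k)\le\gamma_m^2/3.$$

Consequently $\|v_k'\|^2\le s_{m-2}+\gamma_m^2\le s_{m-1}$ and $\ell_m(v_k')\le9\gamma_m^2$. Thus $v_k'\in U_m$, and (4.7) provides a convex combination

$$-g_k=\sum_{m-K<i\le m}\pi_i\theta_ip_i \tag{4.9}$$

over indices attaining $\phi(v_k')$.

The cut $H_k$ contains the half-space $\langle z-P_\Omega x_k,d_k\rangle\ge0$, which is $\xi\ge\sum\pi_i\theta_i\ell_i(v)$. Since $\ell_i(p_j)\le0$ for $i\le j$, statement (P5) follows.

*Step 7.* Prove (P3).

Let $m=m(n)$, and let $n'$ be the first index of this stage. We first show that

$$\xi_{n'}\le B\theta_m\gamma_m^2. \tag{4.10}$$

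If $\xi_{n'}\le\phi(v_{n'})$, this follows from (4.6). Otherwise $x_{n'}$ is interior to $\Omega$, and no nontrivial cut of class $i_2$ is active there. The optimality condition for $P_{D_{n'}}0$ then makes $w_{n'}$ a nonnegative combination of vectors $G(w_k)$ with $k<n'$.

Each of these vectors has a $v$-component of norm at most $35M$ and a $\zeta$-component of at least $199M$. Hence $\|v_{n'}\|\le\zeta_{n'}$, and

$$(m-3)\gamma_m^2\le E_{n'}\le2\zeta_{n'}^2\le32\gamma_m^2.$$

So $m\le35$, and (4.10) follows from $\xi_{n'}\le1$ and (4.1).

By (4.5) and (4.10), we have $\xi_k\le\theta_m\gamma_m^2/4$ for $k\ge n'+B$. Consider such a $k<n$ with $[k]=i_2$. By (4.6) and Step 6, $x_k\notin\Omega$ and $\mu_k\ge\theta_m\gamma_m^2/4$. Since $x_{k+1}\in H_k$ and $\xi_{k+1}=\xi_k$,

$$\langle-g_k,v_{k+1}-v_k\rangle\ge t_*\theta_m\gamma_m^2/8.$$

Put $e=E_{k+1}-E_k$. By (4.9), some $i$ with $m-K<i\le m$ satisfies

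$$
\begin{aligned}
\frac{t_*\gamma_m^2}{8\cdot6^K}&\le\langle p_i,v_{k+1}-v_k\rangle\\
&=\langle w_k,w_{k+1}-w_k\rangle+\langle(p_i,0)-w_k,w_{k+1}-w_k\rangle\\
&\le e/2+B\gamma_m\sqrt e.
\end{aligned}
$$

Thus $e\ge\gamma_m^2/B$. Indices of class $i_2$ occur once in every $N$ steps, whereas $E_n-E_{n'}<\gamma_{m-2}^2\le2\gamma_m^2$. Therefore $\nu(n)=n-n'<R$ for an integer $R$ depending only on $N,t_*,\gamma_1$. In particular, $R$ does not depend on $M$ or $\varepsilon$, as required in Step 1.

*Step 8.* Prove (P4), and (P5) for the class $i_0$.

Let $k\le n$, $[k]=i_0$, and $j=m(k)$. By (P1), $\|G(w_k)\|\le2Z$ and $t_k\le\tau_{\lfloor j/4\rfloor}$. Hence (4.1) and the choices of $\varepsilon$ and $M$ give

$$\delta_k+10\gamma_j^2\le\frac{c_0}{R}\gamma_j^2\log\gamma_j^{-2}+\frac M{2R}\gamma_j^2=h_j. \tag{4.11}$$

Let $m=m(n)$. If no earlier cut of class $i_0$ is active at $w_n$, then $\zeta_n=0$, because the other cuts do not involve $\zeta$. In this case (P2) gives

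$$\Lambda_n\ge Z\gamma_m-34M\cdot3\gamma_m\ge M\gamma_m\ge Rh_m.$$

Otherwise, let $H_k$ be an active cut of class $i_0$, with $k<n$, and put $j=m(k)$. Equality in (4.3) gives

$$\Lambda_n=\Lambda_k-\delta_k+\langle G(w_k),b_m-b_j\rangle+\langle G(w_n)-G(w_k),b_m-w_n\rangle. \tag{4.12}$$

The last term has absolute value at most $9\gamma_m\|w_n-w_k\|$.

If $j=m$, then $\|w_n-w_k\|^2\le E_n-E_k<\gamma_{m-2}^2$. By (4.11) and (P4) at $k$,

$$\Lambda_n\ge\Lambda_k-\delta_k-10\gamma_m^2\ge(R-\nu(k)-1)h_m\ge(R-\nu(n))h_m.$$

If $j<m$, put $\sigma=s_m-s_j\ge\gamma_m^2$. Then

$$\|w_n-w_k\|\le3\gamma_m+2\sqrt\sigma+3\gamma_j\le9\sqrt\sigma,$$

so the last term of (4.12) is at least $-81\sigma$. Also $\Lambda_k\ge h_j\ge\delta_k$. Now (4.8) gives $\Lambda_n\ge h(\sigma)\ge Rh_m$. This proves (P4).

If $[n]=i_0$, then (P3), (P4), and (4.11) give $\Lambda_n\ge\delta_n$. So $b_m$ satisfies (4.3), and by (4.8) so does every $b_j$ with $j>m$. The identity mappings make only trivial cuts. Hence (P5) holds, and the induction is complete.

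*Step 9.* Conclude.

By Lemma 2.3, $\{x_n\}$ converges. By (P1), $|\zeta_n|<1$ for all $n$, while the corresponding coordinate of $q$ is $Z>1$. The limit is therefore outside $F$. □

Combining Theorems 3.1 and 4.1 answers the question of the introduction for $N\ge3$ and monotone relaxations.

**Theorem 4.2.** *Let $N\ge3$, $\lambda_n\equiv\lambda\in[0,1)$, and $r_n\equiv r>0$. Suppose that $\{\alpha_n\}\subset[0,1)$ is nondecreasing on each residue class modulo $N$ and bounded away from $1$ on at least two classes. Then the following are equivalent:*

(i) *algorithm (1.3) converges strongly to $P_Fx_0$ for all $H,C,f,S_i$ as in Theorem 3.1 with $\kappa\le\lambda$, and all $x_0\in C$;*

(ii) *it converges to $P_Fx_0$ for all $x_0$ whenever $C=H=\mathbb R^6$, $f=0$, and the $S_i$ are nonexpansive with $F\ne\emptyset$;*

(iii) *condition (1.4) holds.*

*Proof.* Theorem 3.1 gives (iii)⇒(i), and (i)⇒(ii) is immediate.

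Suppose that the series in (1.4) converges for a class $i_0$. This class is different from the two on which $\alpha_n$ stays away from $1$. Let $\tau_n=t_k$, where $k$ is the first index with $k\ge n$ and $[k]=i_0$. Then $\{\tau_n\}$ is nonincreasing. Each $t_k$ is used only for $k-N<n\le k$, so $\sum\tau_n/\log(n+2)<\infty$. By Theorem 4.1, statement (ii) fails. □

**Remark 4.3.** Suppose in Theorem 4.1 that $\sum_{[n]=i_0}t_n=\infty$, as happens for $t_n$ of order $1/(n\log n)$. Then the plain iteration $x_{n+1}=y_n$ converges to $q$ on the same data.

Indeed, every step decreases $\|x_n-q\|^2$ by at least a fixed multiple of $\|x_{n+1}-x_n\|^2$. Thus $x_{n+1}-x_n\to0$, and the steps of class $i_1$ give $\xi_n\to0$. A step of class $i_0$ decreases $\|x_n-q\|^2$ by at least a fixed multiple of $t_n\|w_n-(p(1),Z)\|^2$. Hence $\liminf\|x_n-q\|=0$, and monotonicity gives $x_n\to q$. The failure in Theorem 4.1 is therefore caused by the hybrid step itself.

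**Remark 4.4.** We do not claim that (1.4) is necessary when fewer than two classes stay away from $1$. In particular, the exact condition for $N=2$ is not determined here, although Theorems 3.1 and 3.2 apply to that case.
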